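# How Many Stein Features Does Fisher Efficiency Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Discriminative Likelihood Estimator (DLE) fits an unnormalized model through $b$ Stein features and reaches the Cramér–Rao bound when they span the score. However, the features are chosen before the parameter is known. We ask how large $b$ must be when the features may be arbitrary functions. For a Boltzmann machine with $d$ quartic spins and couplings $0\preceq J\preceq\beta I$, the answer changes abruptly at $\beta_c=\Gamma(1/4)/\Gamma(3/4)$. Below $\beta_c$, $\exp(O(\log^4d))$ monomials give efficiency $1-o(1)$. Above $\beta_c$, every choice of $e^{cd}$ features has efficiency $O(1/d)$ at some parameter. For a mixture of $\mathcal N(\pm m,I)$ with $1\ll|m|\ll\sqrt d$, we determine the trade-off between $b$ and efficiency, with sharp constants in the exponents. When $|m|=d^{o(1)}$, the threshold for efficiency is $d^{(1+o(1))|m|^6/(4\pi^2)}$ features.

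## 1 Introduction

Maximum likelihood sets the benchmark for asymptotic variance, but it needs a normalizing constant that is often unavailable. Score matching [2] avoids this constant at a statistical price, which can be severe for multimodal densities [3, 8].

Liu, Kanamori, Jitkrittum and Chen [1] proposed DLE as a way to avoid both problems. The user picks feature functions, and a Stein operator turns them into moment conditions. The variance decreases as features are added, and it meets the Cramér–Rao bound once the score lies in the span of the Stein features. The exactly efficient examples in [1] are Gaussian, and the choice of features is left open.

At a single known parameter, efficient features are found by solving a Poisson equation, however multimodal the density is. But the solution moves with the parameter, and the features of DLE do not. This leads to our question: *how many features are needed for efficiency wherever the parameter turns out to be?*

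We answer it for two models. The first is an intractable pairwise model, where the count jumps from quasi-polynomial to exponential at an explicit coupling strength. The second is a $d$-dimensional version of the Gaussian mixture used in the experiments of [1], where we find a sharp threshold. The lower bounds use no complexity assumption and no bound on the size or smoothness constants of the features. They therefore cover smooth pre-trained networks of any depth.

## 2 Background

### 2.1 Problem: Uniform Efficiency of Stein Features

For a smooth positive density $p_\theta$ on $\mathbb R^d$, the Stein operator of [1] is
$$T_\theta f=\Delta f+\langle\nabla\log p_\theta,\nabla f\rangle .$$
A feature map $\mathbf f=(f_1,\dots,f_b)$ is *admissible* on a set $\Theta$ if each $f_i$ is $C^2$ and $|\nabla f_i|,\ T_\theta f_i\in L^2(p_\theta)$ for all $\theta\in\Theta$.

Let $P_\theta$ be the orthogonal projection in $L^2(p_\theta)$ onto the span of the $T_\theta f_i$. Let $\mathbf s=\nabla_\theta\log p_\theta$, and let $S_\theta$ be the span of its coordinates. Under the regularity conditions of [1, Theorem 2 and Lemma 3], the asymptotic covariance of DLE is
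$$V_{\mathbf f}=\mathbb E\big[(P_\theta\mathbf s)(P_\theta\mathbf s)^\top\big]^{-1}.$$
We take this formula as our starting point and define
$$\operatorname{eff}(\mathbf f,\theta)=\min_{0\ne s\in S_\theta}\frac{\|P_\theta s\|^2}{\|s\|^2},\qquad \mathcal E_b(\Theta)=\sup_{\mathbf f}\ \inf_{\theta\in\Theta}\operatorname{eff}(\mathbf f,\theta).$$
The supremum runs over admissible maps with at most $b$ components. Efficiency at least $e$ means that $V_{\mathbf f}$ is at most $1/e$ times the Cramér–Rao bound. The set $\Theta$ describes where the truth may lie, and all parameters of the model are estimated.

**Notations:** $|\cdot|$ is the Euclidean norm. $\|\cdot\|$ is the norm of $L^2(p_\theta)$, unless a subscript names another density or exponent. We drop $\theta$ from $T$ and $P$ when it is clear. Positive constants $c,C$ may change from line to line.

### 2.2 Poincaré Inequality

Let $C_P(p)$ be the best constant in $\operatorname{Var}_pf\le C_P\,\mathbb E_p|\nabla f|^2$. It is finite for every density considered here. For admissible $f$ and $k\in H^1(p)$, a cutoff argument gives the first relation below, and the choice $k=f-\mathbb Ef$ gives the second:
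$$\mathbb E[k\,Tf]=-\mathbb E\langle\nabla k,\nabla f\rangle,\qquad \|\nabla f\|^2\le C_P\|Tf\|^2. \tag{1}$$

## 3 An Oscillating Test for Stein Features

Both of our models contain densities of the form
$$p_u(x)=p_0(x)\,w(t)/Z,\qquad t=\langle u,x\rangle,\quad |u|=1,$$
where $w\ge1$ is smooth and even. The sign of $t$ tells which mode $x$ belongs to. The next lemma shows that Stein features can reproduce this sign only if their derivatives correlate with a rapidly oscillating wave in the direction $u$.

Let $W$ be the span of all the derivatives $\partial_jf_i$, so $\dim W\le bd$. Since $p_0\le Zp_u$, we have $W\subset L^2(p_0)$. Let $\Pi_W$ be the projection onto $W$ in that space. It does not depend on $u$.

**Lemma 1.** *Suppose $\int_a^\infty 1/w\le A\,w(a)^{-1/2}$ for all $a\ge0$. For $\Omega>0$, put $\kappa=\int_0^\infty\cos(\Omega a)\,w(a)^{-1}da$. Then, at $p_u$,*
$$\kappa^2\,\|P\operatorname{sgn}t\|^2\le\frac2Z\Big(A^2+C_P(p_u)\,\|\Pi_We^{i\Omega t}\|_{p_0}^2\Big).$$

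*Proof.* Let $k(t)=\int_0^t\cos(\Omega a)\,w(a)^{-1}da$. Then $|k-\kappa\operatorname{sgn}t|\le Aw^{-1/2}$, so $\|k-\kappa\operatorname{sgn}t\|\le A/\sqrt Z$.

Take $f$ in the span of the features with $\|Tf\|=1$. By (1),
$$\mathbb E_{p_u}[k\,Tf]=-Z^{-1}\,\mathbb E_{p_0}[\cos(\Omega t)\,\partial_uf].$$
Here $\partial_uf\in W$, and $\|\partial_uf\|_{p_0}^2\le Z\|\nabla f\|^2\le ZC_P$. Therefore
$$\big|\kappa\,\mathbb E_{p_u}[\operatorname{sgn}(t)\,Tf]\big|\le A/\sqrt Z+\sqrt{C_P/Z}\ \|\Pi_We^{i\Omega t}\|_{p_0}.$$
Take the supremum over $f$ and square. ∎

Waves in different directions are nearly orthogonal, so a small space $W$ misses most of them.

## 4 The Number of Features Needed for Efficiency

### 4.1 A Phase Transition in an Intractable Model

Consider the Boltzmann machine with quartic spins,
$$p(x;J,h)\propto\exp\Big(-\sum_{i=1}^dx_i^4+\tfrac12x^\top Jx+h^\top x\Big),\qquad J=J^\top .$$
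Its score space consists of the centered polynomials of degree at most two. Define
$$\Theta_\beta=\{(J,h):0\preceq J\preceq\beta I,\ |h|\le1\},\qquad \beta_c=\frac{\Gamma(1/4)}{\Gamma(3/4)}\approx2.959.$$

**Theorem 2 (Phase Transition).** *Let $d\ge3$. The following hold with constants depending only on $\beta$.*

*(i) If $\beta<\beta_c$ and $n\ge\log d$, the monomials of degree at most $2n$ satisfy*
$$\inf_{\theta\in\Theta_\beta}\operatorname{eff}(\mathbf f,\theta)\ge1-C\exp\big(-c\,(n/\log^2d)^{1/6}\big).$$
*In particular, $\mathcal E_b(\Theta_\beta)\to1$ as $d\to\infty$ for some $b=\exp(O(\log^4d))$.*

*(ii) If $\beta>\beta_c$, then $\mathcal E_b(\Theta_\beta)\le C/d$ for every $b\le e^{cd}$.*

See Sections A.1–A.3 for the proof.

The hard parameters are the Mattis couplings [16], $J=\beta uu^\top$ with $u\in\{\pm d^{-1/2}\}^d$ and $h=0$. Any feature map as in (ii) fails for all but an exponentially small fraction of them.

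The two bounds meet for the following reason. In Lemma 1, $\kappa^2$ decays like $e^{-\Omega^2/\beta}$. The overlap between two waves decays like $e^{-v\Omega^2}$, where $v=1/\beta_c$ is the variance of a free spin. The overlap decays faster exactly when $\beta>\beta_c$.

### 4.2 A Sharp Threshold for Gaussian Mixtures

Now let $p(x;\alpha,m)=\alpha\,\mathcal N(m,I)+(1-\alpha)\,\mathcal N(-m,I)$, and let $\Theta^R=\{\alpha=\frac12,\ |m|=R\}$.

**Theorem 3 (Features versus Efficiency).** *Let $b=\binom{d+L}{L}$, and suppose*
$$R\to\infty,\qquad \frac{R^2}d\to0,\qquad \frac{2\pi}{R^3}\sqrt{L(1+L/d)}\to\tau\in(0,\infty).$$
*If $\tau\le1$, then*
$$\mathcal E_b(\Theta^R)=\exp\big(-(1-\tau+o(1))R^2/2\big).$$
*If $\tau>1$, then $\mathcal E_b(\Theta^R)\to1$.*

See Sections A.4–A.6 for the proof, which constructs features attaining these rates. Stirling's formula and monotonicity in $b$ give two special cases.

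**Corollary 4.** *If $R\to\infty$ and $R=d^{o(1)}$, the conclusions of Theorem 3 hold for $b=d^{\tau^2R^6/(4\pi^2)}$. If $R=r\,d^{1/6}$ with $r$ fixed, the limit of $\mathcal E_b(\Theta^R)$ jumps from $0$ to $1$ at*
$$\frac{\log b}d=(1+a)\log(1+a)-a\log a,\qquad\text{where } a>0,\quad a(1+a)=\frac{r^6}{4\pi^2}.$$

The sixth power has a simple source. The derivative of the ideal feature has poles at $t=\pm i\pi/(2R)$, and it must be approximated with relative error $e^{-R^2/4}$. This takes frequencies up to $\Omega=R^3/(2\pi)$. In high dimension, a wave of frequency $\Omega$ lives on spherical harmonics of degree about $\Omega^2$.

### 4.3 Model Selection and Sample Size

In [1, Section 4.3], the feature map is selected from a list. No member of a list is more efficient than the union of the list. Our lower bounds therefore apply to the total number of listed features, even if an oracle makes the selection.

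Assumption 2 of [1] requires a sum of $n_q$ rank-one $b\times b$ matrices to be invertible, where $n_q$ is the sample size. This forces $n_q\ge b$. Above $\beta_c$, a uniformly efficient DLE thus needs exponentially many observations before that assumption can hold.

## 5 Related Works

**Efficient Stein estimation.** Ebner et al. [4] reach efficiency with test functions that depend on the parameter. Kume and Walker [7] combine several weighted score matching equations. Nagai and Yano [5, 6] characterize the exact efficiency of score matching and related estimators through the Poisson equation. We study instead how many fixed features approximate efficiency requires.

**Score matching and isoperimetry.** Wenliang and Kanagawa [8] describe the blindness of score-based methods to mixing weights. Koehler, Heckett and Risteski [3] bound the variance of score matching by the Poincaré constant, and prove inefficiency after adding a statistic adapted to a sparse cut. Pabbaraju et al. [9] prove polynomial efficiency bounds for polynomial exponential families. These efficiency results concern one estimator, while our lower bounds hold for every feature map. Isoperimetry alone cannot give them, because each single density has exactly efficient features.

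**Fixed dictionaries.** Averaging over hidden directions is a classical way to bound linear approximation from below [10, 11, 12], and we borrow the trace inequalities used there. The closest recent work is by Wang [13]. It gives dictionary thresholds for denoising with hidden non-Gaussian directions, and also uses a one-sided change of measure. Here the approximating space $T_\theta\mathbf f$ moves with the hidden direction. Moreover, the scores in Theorem 2 already lie in a fixed space of dimension $O(d^2)$, so a direct dimension count gives nothing. Lemma 1 supplies the missing reduction.

**Spin systems.** Section A.1 follows the Gaussian decomposition of Bauerschmidt and Bodineau [14]. Computational transitions are known for sampling Ising models and for learning to sample them [17, 18], whereas the barrier in Theorem 2 concerns representation. Polynomial approximation at high temperature appears in [19], and polynomial approximation of Langevin dynamics in [20].

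## 6 Conclusion and Discussion

Fixed Stein features can bring DLE close to the Cramér–Rao bound on an intractable model, but their number depends sharply on the phase of the model. Once there are modes in an unknown direction, even the best features can be exponentially many.

The results concern the asymptotic covariance, the second-order operator of [1], and features that do not depend on the parameter. They do not cover general vector-field features or features built from a pilot estimate. We leave open the critical case $\beta=\beta_c$, and whether polynomially many features suffice for each fixed efficiency below $\beta_c$.

## References

[1] S. Liu, T. Kanamori, W. Jitkrittum, Y. Chen. Fisher efficient inference of intractable models. NeurIPS, 2019. arXiv:1805.07454.

[2] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. JMLR, 2005.

[3] F. Koehler, A. Heckett, A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. arXiv:2210.00726.

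[4] B. Ebner, A. Fischer, R. Gaunt, B. Picker, Y. Swan. Stein's method of moments. arXiv:2305.19031.

[5] M. Nagai, K. Yano. The geometry of Stein's method of moments. arXiv:2603.12843.

[6] M. Nagai, K. Yano. A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510.

[7] A. Kume, S. Walker. On Stein's method of moments and generalized score matching. arXiv:2602.06482.

[8] L. Wenliang, H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087.

[9] C. Pabbaraju, D. Rohatgi, A. Sevekari, H. Lee, A. Moitra, A. Risteski. Provable benefits of score matching. NeurIPS, 2023.

[10] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inform. Theory, 1993.

[11] P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.

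[12] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.

[13] R. Wang. Denoising is Stein. arXiv:2611.04043.

[14] R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. J. Funct. Anal., 2019.

[15] R. Ellis, J. Monroe, C. Newman. The GHS and other correlation inequalities for a class of even ferromagnets. Comm. Math. Phys., 1976.

[16] D. Mattis. Solvable spin systems with random interactions. Phys. Lett. A, 1976.

[17] A. Galanis, A. Kalavasis, A. Kandiros. On sampling from Ising models with spectral constraints. RANDOM, 2024.

[18] A. Risteski, T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.

[19] G. Chandrasekaran, J. Gaitonde, A. Moitra, A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109.

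[20] A. Montanari, M. Ren. Free energy of Ising models under a spectral condition. arXiv:2608.06500.

[21] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[22] F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer, 2013.

[23] J.-B. Bardet, N. Gozlan, F. Malrieu, P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures. Bernoulli, 2018.

[24] L. Qian. On the regularized Whittaker–Kotel'nikov–Shannon sampling formula. Proc. AMS, 2003.

[25] W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. PNAS, 1992.

---

# Supplementary

## A Proofs

### A.1 Poincaré Constants of the Spin Model

Let $\rho\propto e^{-x^4}$, $\Lambda(a)=\log\mathbb E_\rho e^{ax}$ and $v=\Lambda''(0)=1/\beta_c$. We use two known facts.

- $\Lambda''$ is even and nonincreasing on $[0,\infty)$. This is the GHS inequality, valid for even confining potentials whose derivative is convex on $[0,\infty)$ [15].
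- The densities proportional to $e^{-x^4+ax}$, $a\in\mathbb R$, have Poincaré constants at most some $K_0$. Indeed, $x^4$ is a bounded perturbation of a uniformly convex function, so the Bakry–Émery and Holley–Stroock criteria apply [21].

**Lemma 5.** *Let $J=\Sigma\Sigma^\top\preceq\beta I$ and $h\in\mathbb R^d$, and let $\nu(y)\propto\exp\big(-|y|^2/2+\sum_i\Lambda((\Sigma y+h)_i)\big)$. Then*
$$C_P(p_{J,h})\le K_0+\beta K_0^2\,C_P(\nu).$$

*Proof.* Draw $x\sim p_{J,h}$ and $y\sim\mathcal N(\Sigma^\top x,I)$. Then $y\sim\nu$, and given $y$ the coordinates of $x$ are independent tilts of $\rho$. Hence $\operatorname{Var}(f\mid y)\le K_0\,\mathbb E[|\nabla f|^2\mid y]$ and $\operatorname{Cov}(x\mid y)\preceq K_0I$.

The gradient $\nabla_y\mathbb E[f\mid y]=\Sigma^\top\operatorname{Cov}(x,f\mid y)$ therefore has squared norm at most $\beta K_0^2\,\mathbb E[|\nabla f|^2\mid y]$. The law of total variance finishes the proof. ∎

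If $\beta<\beta_c$, then $-\nabla^2\log\nu\succeq(1-\beta v)I$. So there is $K=K(\beta)\ge1$ such that
$$C_P(p_{J,h})\le K\qquad\text{for all }0\preceq J\preceq\beta I,\ h\in\mathbb R^d. \tag{2}$$

### A.2 Proof of Theorem 2(i)

**Lemma 6.** *Let $\beta<\beta_c$, $\theta\in\Theta_\beta$, $s\in S_\theta$ and $n\ge\log d$. Then $\|T^ns\|\le M^n\|s\|$, where $M=Cn^{5/3}(\log d)^{2/3}$.*

*Proof.* **Representation.** Take independent $x\sim p_{J,0}$, $g\sim\mathcal N(0,1)$ and a standard Brownian motion $B$ in $\mathbb R^d$. For $\sigma\in[0,1]$, define $Y_0=x$, $Y_1=\sqrt2B$ and
$$Y_{k+2}(\sigma)=\int_0^\sigma\Big(JY_k-4\sum_{i+j+l=k}Y_iY_jY_l+\mathbf 1_{k=0}\,gh\Big),$$
where products are coordinatewise. The formal series $X=\sum_kz^kY_k$ solves
$$dX=z^2(JX-4X^3+gh)\,d\sigma+\sqrt2\,z\,dB.$$
For a polynomial $f$, Itô's formula applied to each coefficient gives
$$\mathbb E_Bf(X(\sigma))=f(x)+z^2\int_0^\sigma\mathbb E_B(T_{J,gh}f)(X).$$
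Iterating, and writing $[z^k]$ for the coefficient of $z^k$, we obtain
$$T_{J,gh}^ns(x)=n!\ \mathbb E_B\,[z^{2n}]\,s(X(1)). \tag{3}$$

**Moments.** Let $D$ be the derivative in $(x,g,B)$, with the Cameron–Martin norm for $B$. By (2) and tensorization, the joint law has Poincaré constant at most $K$. If a polynomial functional $F$ is odd in $(x,g,B)$, then $\operatorname{sgn}(F)|F|^{q/2}$ has mean zero. The Poincaré and Hölder inequalities then give
$$\|F\|_q\le\tfrac q2\sqrt K\,\big\||DF|\big\|_q,\qquad q\ge2. \tag{4}$$
Every $Y_k$ is odd.

Fix $q=8(n+1)\log d$. For $k\le2n$, put
$$a_k=\sup_\sigma\big\||Y_k(\sigma)|_\infty\big\|_{q/(k+1)},\qquad \delta_k=\sup_\sigma\big\|\|DY_k(\sigma)\|_{\rm op}\big\|_{q/(k+1)}.$$
These exponents are at least $4\log d$, so a maximum over $d$ coordinates costs a factor of at most $2$.

Integration by parts against $\operatorname{sgn}(x_i)|x_i|^{q-3}$ gives
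$$4\,\mathbb E|x_i|^q\le q\,\mathbb E|x_i|^{q-4}+\mathbb E\big[|(Jx)_i|\,|x_i|^{q-3}\big].$$
By Hölder's inequality and (4), $4\|x_i\|_q^4\le q+Cq\|x_i\|_q$. Thus $a_0\le Cq^{1/3}$. Also $a_1\le C\sqrt q$, $\delta_0=1$ and $\delta_1\le\sqrt2$.

Apply (4) to the coordinates of $JY_k$, and Hölder's inequality to the cubic terms. This gives
$$a_{k+2}\le Cq\,\delta_k+4\sum_{i+j+l=k}a_ia_ja_l,\qquad \delta_{k+2}\le C\delta_k+12\sum_{i+j+l=k}\delta_ia_ja_l.$$
The term $gh$ is absorbed in the first summands because $\delta_0=1$.

Let $r=Cq^{1/3}$ with $C$ large, and let $c_k=\max(a_k/r^{k+1},\delta_k/r^k)$. Then $c_0,c_1\le1$ and $c_{k+2}\le c_k+12\sum c_ic_jc_l$. By induction, the partial sums of $\sum c_k20^{-k}$ are at most $2$, since $1.05+(2+12\cdot 8)/400<2$. Hence $a_k\le2r(20r)^k$.

Let $|s|_1$ be the sum of the absolute values of the nonconstant coefficients of $s$. As $s$ is quadratic, (3) yields
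$$\|T_{J,gh}^ns\|_{L^4(x,g)}\le n!\,(Cr)^{2n+2}\,|s|_1. \tag{5}$$

**Returning to $p_{J,h}$.** For fixed $x$, the function $T^n_{J,gh}s(x)$ is a polynomial of degree at most $n$ in $g$. By Hermite expansion, its value at $g=1$ is at most $C^n$ times its Gaussian $L^2$ norm.

By (2), $\langle h,x\rangle$ has variance at most $K$ under every tilt of $p_{J,0}$. So $\mathbb E_{J,0}(p_{J,h}/p_{J,0})^2\le e^{2K}$, and therefore $\|F\|\le C\|F\|_{L^4(p_{J,0})}$ for all $F$.

With (4), this also bounds each fixed moment of $x_i$ and $(Jx)_i$ under $p=p_{J,h}$. Hence
$$\partial_i\partial_js=\mathbb E[s\,\partial_i\partial_jp/p]\qquad\text{and}\qquad\mathbb E\,\partial_is=-\mathbb E[s\,\partial_ip/p]$$
are both $O(\|s\|)$, which gives $|s|_1\le Cd^2\|s\|$.

Finally, $d^2r^2\le C^n$ because $n\ge\log d$. So (5) gives $\|T^ns\|\le(Cnr^2)^n\|s\|$. ∎

We finish by Chebyshev acceleration. Let $s\in S_\theta$ with $\|s\|=1$, and let $\mu$ be its spectral measure for the self-adjoint operator $-T$, whose domain contains the polynomials. By (2) and Lemma 6, $\mu$ is supported on $[1/K,\infty)$ and $\int\lambda^{2n}d\mu\le M^{2n}$. With $\mathcal C_n$ the Chebyshev polynomial, put
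$$Q(\lambda)=\mathcal C_n\Big(1-\frac{\lambda-1/K}{2M}\Big)\Big/\,\mathcal C_n\Big(1+\frac1{2KM}\Big).$$
On $[1/K,\infty)$, the numerator is at most $\max(1,(\lambda/M)^n)$ in absolute value. The denominator is at least $\frac12e^{cn/\sqrt M}$. Hence
$$\|Q(-T)s\|^2\le8e^{-2cn/\sqrt M}.$$

Since $Q(0)=1$ and $T$ raises degrees by at most two, $s-Q(-T)s=Tf$ for a polynomial $f$ of degree at most $2n$. As $n/\sqrt M=c(n/\log^2d)^{1/6}$, the efficiency bound follows. For the last claim, take $n=\lceil\log^3d\rceil$ and note that there are at most $(d+1)^{2n}$ monomials. ∎

### A.3 Proof of Theorem 2(ii)

We may assume that $d$ is large. Take $h=0$ and $J=\beta uu^\top$, with $u$ uniform on $\{\pm d^{-1/2}\}^d$. This is the setting of Lemma 1, with
$$p_0=\rho^{\otimes d},\qquad w(t)=e^{\beta t^2/2},\qquad A^2=\frac{\pi}{2\beta},\qquad\kappa^2=A^2e^{-\Omega^2/\beta}.$$
By symmetry, $Z$ does not depend on $u$.

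**The two modes.** With $\Sigma=\sqrt\beta u$, the density in Lemma 5 is
$$\nu(y)=\frac{e^{d\Psi(y/\sqrt d)}}{\sqrt{2\pi}\,Z},\qquad\Psi(a)=\Lambda(\sqrt\beta a)-\frac{a^2}2.$$
On $[0,\infty)$, the function $\Psi'$ is concave, with $\Psi'(0)=0$ and $\Psi''(0)=\beta v-1>0$. Also $\Psi(a)\to-\infty$. So $\Psi$ increases up to some $a_*>0$, where $\Psi(a_*)>0$ and $\Psi''(a_*)<0$. Beyond that point, $\Psi'(a)\le-c(a-a_*)$. Together with $\Psi''\ge-1$, this gives
$$-\tfrac12(a-a_*)^2\le\Psi(a)-\Psi(a_*)\le-c(a-a_*)^2,\qquad a\ge0.$$
Put $y_*=a_*\sqrt d$. It follows that $Z\asymp e^{d\Psi(a_*)}$ and $\mathbb E(|y|-y_*)^2\le C$. Since $y-\sqrt\beta t$ is standard normal,
$$\|t-t_*\operatorname{sgn}t\|\le C,\qquad t_*=y_*/\sqrt\beta\asymp\sqrt d. \tag{6}$$

**The Poincaré constant.** For an even density, Muckenhoupt's criterion [21, Section 4.5] states that
$$C_P(\nu)\le4\sup_{y>0}\ \nu([y,\infty))\int_0^y\frac1\nu.$$
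On $[0,y_*]$ we have $1/\nu\le\sqrt{2\pi}Z$. For $y>y_*$ we have
$$\nu([y,\infty))\le\frac{\nu(y)}{c(y-y_*)},\qquad\int_{y_*}^y\frac1\nu\le\frac{y-y_*}{\nu(y)}.$$
Lemma 5 therefore gives $C_P(p_u)\le C\sqrt d\,Z$.

**Averaging over $u$.** Let $\Omega=\omega\sqrt d$, $e_u=e^{i\Omega\langle u,x\rangle}$ and $\mathcal K=\mathbb E_u\,e_u\otimes e_u$, acting on $L^2(p_0)$. If $u$ and $u'$ differ in $j$ coordinates, then $\langle e_u,e_{u'}\rangle=\chi^j$, where
$$\chi=\mathbb E_\rho\cos(2\omega x)=1-2v\omega^2+O(\omega^4).$$
Thus $\|\mathcal K\|_{\rm HS}^2=((1+\chi^2)/2)^d$. For small $\omega$,
$$\mathbb E_u\|\Pi_We_u\|_{p_0}^2=\operatorname{tr}(\Pi_W\mathcal K)\le\sqrt{bd}\,\|\mathcal K\|_{\rm HS}\le\sqrt{bd}\;e^{-(v\omega^2-C\omega^4)d}.$$
Lemma 1 now gives
$$\mathbb E_u\|P\operatorname{sgn}t\|^2\le Ce^{\omega^2d/\beta}\Big(e^{-d\Psi(a_*)}+d\sqrt b\;e^{-(v\omega^2-C\omega^4)d}\Big).$$
Since $v>1/\beta$, we can fix $\omega$, and then $c$, so small that the right side is at most $Ce^{-cd}$ whenever $b\le e^{cd}$.

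By Markov's inequality, $\|P\operatorname{sgn}t\|^2\le1/d$ for all but an exponentially small fraction of $u$. For these $u$, (6) gives $\|Pt\|\le C$ and $\|t\|\ge c\sqrt d$. Since $t\in S_\theta$, the efficiency is at most $C/d$. ∎

### A.4 The Angular Degree of a Plane Wave

Let $\gamma=\mathcal N(0,I_d)$ with $d\ge3$. We use standard facts on spherical harmonics [22]. Let $Y_{\ell j}$, $j\le N_\ell$, be a real orthonormal basis in degree $\ell$ for the uniform probability measure on the sphere. Then
$$N_\ell\ge\binom{d+\ell-2}{\ell},\qquad\sum_{\ell\le L}N_\ell\le\binom{d+L}L.$$
Let $\Pi_\ell$ be the projection in $L^2(\gamma)$ onto degree $\ell$ in the variable $x/|x|$. Define
$$\pi_\ell(\xi)=\|\Pi_\ell e^{i\xi t}\|_\gamma^2,\qquad\lambda(\ell)=\frac{\ell(\ell+d-2)}{d-1}.$$

**Lemma 7.** *Let $L\ge1$, $0<\epsilon<1$ and $\xi^2\le2\lambda(L)$. Then, for an absolute constant $c$,*
$$\sum_{\ell:\,|\lambda(\ell)-\xi^2|\ge\epsilon\lambda(L)}\pi_\ell(\xi)\le4e^{-c\epsilon^2\min(L,d)},\qquad\sum_{\ell>L}\pi_\ell(\xi)\le\frac{\xi^{2L+2}}{(L+1)!}.$$

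*Proof.* Let $Q_\ell$ be the Gegenbauer polynomial normalized by $Q_\ell(1)=1$. Two waves whose directions have inner product $a$ have inner product $e^{\xi^2(a-1)}$ in $L^2(\gamma)$. The Funk–Hecke formula therefore gives
$$e^{\xi^2(a-1)}=\sum_\ell\pi_\ell(\xi)\,Q_\ell(a).$$
The coefficients of the recurrence
$$aQ_\ell=\frac{\ell+d-2}{2\ell+d-2}\,Q_{\ell+1}+\frac{\ell}{2\ell+d-2}\,Q_{\ell-1}$$
define a Markov chain $(X_n)$ with $X_0=0$ and $a^n=\mathbb EQ_{X_n}(a)$. Hence $\pi(\xi)$ is the law of $X_N$, where $N$ is an independent Poisson variable with mean $\xi^2$. The second bound follows from $X_N\le N$.

Substitution shows that $\lambda(X_n)-n$ is a martingale. Stop it when the chain reaches $4L$, so that its increments are at most $C(1+L/d)$. Note that $\lambda(L)/(1+L/d)^2\asymp\min(L,d)$. By the maximal Azuma inequality, the stopped martingale stays below $\epsilon\lambda(L)/2$ in absolute value up to time $3\lambda(L)$, except with probability $2e^{-c\epsilon^2\min(L,d)}$. On this event it has not been stopped by then, because $\lambda(4L)\ge4\lambda(L)$.

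Also, $|N-\xi^2|<\epsilon\lambda(L)/2$ except with probability $2e^{-c\epsilon^2L}$. On both events together, $|\lambda(X_N)-\xi^2|<\epsilon\lambda(L)$. ∎

### A.5 Proof of Theorem 3: Upper Bound on Efficiency

Write $m=Ru$ and $L_*=\min(L,d)$. The hypotheses imply
$$\sqrt{\lambda(L)}=(\tau+o(1))\frac{R^3}{2\pi},\qquad L=O(R^6),\qquad\frac{L_*}{R^2}\to\infty. \tag{7}$$
In this section and the next, $\epsilon\in(0,\frac12)$ is fixed, $R$ is large, and constants may depend on $\epsilon$ and $\tau$.

The mixture has the form in Lemma 1, with
$$p_0=\gamma,\quad w=\cosh Rt,\quad Z=e^{R^2/2},\quad A=\frac2R,\quad\kappa=\frac\pi{2R}\operatorname{sech}\frac{\pi\Omega}{2R}.$$
The convolution of $\gamma$ with a measure on the ball of radius $R$ has $C_P\le e^{4R^2}$ [23]. The score for $\alpha$ is a multiple of $s_0=\tanh Rt$, and $\|s_0-\operatorname{sgn}t\|^2\le e^{-R^2/2}$.

Take $L'=\lceil(1+\epsilon)L\rceil$ and $\Omega^2=(1+\epsilon)\lambda(L')$, and let $u$ be uniform on the sphere. By the Funk–Hecke formula, the operator $\mathbb E_u\,e^{i\Omega t}\otimes e^{i\Omega t}$ has eigenvalues $\pi_\ell(\Omega)/N_\ell$ with multiplicities $N_\ell$. Therefore
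$$\mathbb E_u\|\Pi_We^{i\Omega t}\|_\gamma^2\le\sum_{\ell<L'}\pi_\ell(\Omega)+bd\Big/\binom{d+L'-2}{L'}.$$
The first term is at most $e^{-cL_*}$ by Lemma 7. The second is at most
$$d\,(1+L')^2\prod_{j=L+1}^{L'}\Big(1+\frac dj\Big)^{-1}\le(1+L')^3\Big(1+\frac d{L'}\Big)^{1-\epsilon L}\le e^{-cL_*}.$$
By (7), this decay dominates $C_P$. Lemma 1 thus provides a direction $u$ with
$$\|Ps_0\|^2\le Ce^{\pi\Omega/R-R^2/2}.$$
Here $\pi\Omega/R\le(1+\epsilon)^{3/2}(\tau+o(1))R^2/2$ and $\|s_0\|\to1$. Letting $\epsilon\to0$ proves the upper bound. ∎

### A.6 Proof of Theorem 3: Construction of the Features

**The ideal feature.** Let $p$ be the density of $t$, and put
$$G(t)=\int_0^Re^{(R^2-a^2)/2}\,\frac{\cosh at}{\cosh Rt}\,da.$$
With $\phi$ the standard normal density, $pG=\frac12\int_{-R}^R\phi(t-a)\,da$. So $(pG)'=-ps_0$. For a function of $t$ we have $Tf=(pf')'/p$, so an antiderivative of $-G$ solves $Tf=s_0$.

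For $0\le a<R$, the Fourier transform of $\cosh at/\cosh Rt$ is
$$\frac{2\pi}R\,\frac{\cos(\pi a/2R)\cosh(\pi\xi/2R)}{\cosh(\pi\xi/R)+\cos(\pi a/R)}>0.$$
Thus $G(t)=\int e^{i\xi t}\mu(d\xi)$ for a symmetric positive measure $\mu$ of mass $G(0)\le Re^{R^2/2}$. In particular $G\le G(0)$, and
$$\|(R+|t|)G\|^2\le G(0)\int(R+|t|)^2\,pG\le CR^4e^{R^2/2}. \tag{8}$$

**Removing high frequencies.** Set
$$y=(1-\epsilon)\frac\pi{2R},\qquad\Omega_1^2=(1-\epsilon)\lambda(L),\qquad\Omega=(1-\epsilon)\Omega_1.$$
We convolve with the regularized sinc kernel [24],
$$k(a)=\frac{\sin\Omega a}{\pi a}\,e^{-R^2a^2/2}.$$

For $|y'|\le y$, we have $|\cosh R(t+iy')|\ge\cos(Ry)\cosh Rt$. Both $|\cosh a(t+iy')|$ and $|\sinh a(t+iy')|$ are at most $\cosh at$. Hence $|H(t+iy')|\le CG(t)$ for $H=G$ and for $H=G'/R$. On the real line $|G'|\le2RG$, so $G(t-a)\le e^{2R|a|}G(t)$.

Let $\Phi(a)=H(t-a)e^{-R^2a^2/2}$. The residue theorem gives
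$$(H*k-H)(t)=\int_{\mathbb R+iy}\frac{\Phi(a)e^{i\Omega a}}{2\pi ia}\,da-\int_{\mathbb R-iy}\frac{\Phi(a)e^{-i\Omega a}}{2\pi ia}\,da.$$
On these lines $|a|\ge y\asymp1/R$, and $\int_{\mathbb R} e^{2R|a|-R^2a^2/2}da=O(1/R)$. Therefore
$$|H*k-H|\le Ce^{-y\Omega}\,G. \tag{9}$$

The Fourier transform of $k$ is $\hat k(\xi)=\mathbb P(|\xi+Rg|\le\Omega)$, with $g$ standard normal. So $(1+|\xi|)\hat k(\xi)\le e^{-cR^4}$ for $|\xi|>\Omega_1$. Define
$$U(t)=-\int_{|\xi|\le\Omega_1}\hat k(\xi)\,\frac{\sin\xi t}\xi\,\mu(d\xi).$$
Then $-U'$ and $-U''$ are uniformly within $e^{-cR^4}$ of $G*k$ and $G'*k$. The derivatives of $U$ of orders one to four are bounded by $e^{R^2}$.

We have $TU=U''+(Rs_0-t)U'$, $s_0'\ge0$ and $\mathbb E[s_0'G]=\|s_0\|^2$. So (8) and (9) give
$$\|TU-s_0\|\le CR^2e^{R^2/4-y\Omega}+o(1),\qquad\mathbb E[s_0\,TU]=-\mathbb E[s_0'U']\to1. \tag{10}$$

**The features.** Take all the products $x_ix_j$, together with the spherical averages
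$$F_{\ell j}(x)=\int_{S^{d-1}}U(\langle u',x\rangle)\,Y_{\ell j}(u')\,du',\qquad\ell\le L\text{ odd}.$$
These functions are admissible and do not depend on $u$. There are $N_0+N_2$ products, so the total number is at most $b$. Since $U$ is odd, the Funk–Hecke formula shows that their span contains
$$f_u:=\sum_{\ell\le L}\Pi_\ell\,U(t)=\sum_{\ell,j}Y_{\ell j}(u)F_{\ell j}.$$

**The truncation error.** Let $\varrho=U(t)-f_u$. We show that $\|T\varrho\|\to0$.

Apply the first bound of Lemma 7 for $1\le|\xi|\le\Omega_1$, and the second for $|\xi|<1$. With (7), this gives $\|\varrho\|_\gamma\le e^{-cL_*}$. The operator $T_0=\Delta-\langle x,\nabla\rangle$ commutes with each $\Pi_\ell$, so
$$\|T_0\varrho\|_\gamma^2\le\|\varrho\|_\gamma\|T_0^2U\|_\gamma,\qquad\|\nabla\varrho\|_\gamma^2\le\|\varrho\|_\gamma\|T_0\varrho\|_\gamma.$$
As $T=T_0+Rs_0\,\partial_u$, we get $\|T\varrho\|_\gamma\le e^{-cL_*}$.

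To change the measure, we use $\|T\varrho\|^2\le\|T\varrho\|_\gamma\,\|w\,T\varrho\|_\gamma$. Since $\|w\,TU\|_\gamma\le e^{O(R^2)}$, it suffices to prove
$$\|wF\|_\gamma\le e^{o(L_*)}\qquad\text{for }F=T_0f_u\text{ and }F=\partial_uf_u.$$
On the sphere of radius $r$, the function $F$ agrees with a polynomial of degree at most $L+1$. Its normalized $L^2$ norm there is at most $e^{R^2}(1+r/\sqrt d)$. This is because angular projection contracts the $L^2$ norms of both a function and its gradient on each sphere. There are two cases.

- If $L\ge d$, the bound $w\le e^{R|x|}$ gives $\|wF\|_\gamma\le e^{O(R\sqrt d)}$.
- If $L<d$, put $\delta=R/\sqrt L$. By Beckner's inequality [25], polynomials of degree at most $n$ on a sphere satisfy $\|F\|_{2+\delta}\le(1+\delta)^{n/2}\|F\|_2$. Integrating over the radius gives $\|F\|_{L^{2+\delta}(\gamma)}\le e^{O(R\sqrt L)}$. Also $\|w\|_{L^{2+4/\delta}(\gamma)}\le e^{O(R\sqrt L)}$. Hölder's inequality gives $\|wF\|_\gamma\le e^{O(R\sqrt L)}$.

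In both cases the exponent is $O(R\sqrt{L_*})=o(L_*)$. Hence $\|T\varrho\|\to0$, and the two estimates in (10) hold with $Tf_u$ in place of $TU$.

By (7), $y\Omega=(1-\epsilon)^{5/2}(\tau+o(1))R^2/4$. If $\tau>1$, a small $\epsilon$ gives $\|s_0-Ps_0\|\to0$. If $\tau\le1$, then
$$\|Ps_0\|^2\ge\frac{\mathbb E[s_0\,Tf_u]^2}{\|Tf_u\|^2}\ge\exp\Big(-\big(1-(1-\epsilon)^{5/2}\tau+o(1)\big)\frac{R^2}2\Big).$$

**The remaining scores.** The scores for $m$ are spanned by $s_u=ts_0-R$ and $s_a=\langle a,x\rangle s_0$, where $a$ runs over an orthonormal basis of $u^\perp$. They are orthogonal, and their norms tend to $1$.

Let $\zeta=t-Rs_0$. It is the conditional mean, given $t$, of the Gaussian noise in the direction $u$, so $\mathbb E\zeta^4\le3$. For every $a\perp u$, direct calculation gives
$$T\Big(-\frac{t\langle a,x\rangle}R\Big)=s_a+\frac{2\zeta\langle a,x\rangle}R,\qquad T\Big(-\frac{t^2}{2R}\Big)=s_u+R(1-s_0^2)+\frac{\zeta^2-1}R.$$
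Since $\|1-s_0^2\|\le e^{-R^2/4}$, every score $s$ for $m$ satisfies $\|s-Ps\|\le C\|s\|/R$.

These scores are even in $x$, while $s_0$ is odd. Each feature is even or odd and $T$ preserves parity, so $P$ does too. The efficiency is therefore the smaller of the efficiencies for $\alpha$ and for $m$. All estimates are uniform in $u$. This proves the claim for $\tau>1$, and letting $\epsilon\to0$ proves it for $\tau\le1$. ∎
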